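\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\title{A one-sided argument for the bias of particle filters\\ and its application to ensembles of independent filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A particle filter can be parallelised by running $M$ independent copies, with $N$ particles each, and averaging the results. Crisan, M\'iguez and R\'ios showed that, for bounded positive likelihoods, the mean square error of this average is at most of order $\frac{1}{MN}+\frac{1}{N^2}$. In this paper we give a short, self-contained proof of their result, under the same assumptions and with explicit constants. We propagate a single lower bound through the algorithm: the joint law of $k$ draws from the particle approximation is at least $1-ck^2/N$ times the law of $k$ draws from the optimal filter. The sampling step is handled by discarding repeated indices, and the weighting step by the inequality of arithmetic and geometric means. The case $k=1$ then bounds the bias and the case $k=2$ bounds the variance. The proof needs no previous convergence result, no estimator of the normalising constant, no martingale and no expansion of a ratio.
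\end{abstract}

\section{Introduction}

Particle filters \cite{Gordon93,DelMoral04} approximate the posterior distributions of a state-space model by repeatedly moving, weighting and resampling a set of Monte Carlo samples. Resampling makes all the samples interact, which is an obstacle to parallel implementation. One way around it is to average $M$ filters, with $N$ particles each, that never communicate. The main theoretical result of Crisan, M\'iguez and R\'ios \cite[Theorem 1 and Corollary 2]{Crisan14} (see also \cite{Crisan18}) quantifies the price: each filter has bias $O(1/N)$, and the average has mean square error (MSE) $O\big(\frac{1}{MN}+\frac{1}{N^2}\big)$. An asymptotic version appears in \cite{Verge15}, and earlier analyses of the bias include \cite{DelMoral04,Olsson04,DelMoral07}.

The difficulty is that normalising the weights makes every estimator a ratio of dependent random variables. We are aware of three ways of dealing with it.
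\begin{itemize}
\item The usual way, taken in \cite{Crisan14}, is to introduce unnormalised particle measures, prove that they are unbiased, obtain $L_2$ rates for them and for the normalised measures, and combine these facts through an identity for the ratio. Its most economical form rests on a martingale decomposition along the Feynman--Kac semigroup \cite{DelMoral04}. Expansions to all orders are derived in \cite{DelMoral09}.
\item The law of one particle can be bounded below by a multiple of the optimal filter. Huggins and Roy \cite{Huggins19} do so by passing to a conditional particle filter and estimating its expected normalising constant, in the spirit of the minorisations of the particle Gibbs kernel in \cite{Andrieu18,Lindsten15}. This controls the bias, while the variance calls for a further argument.
\item Chan, Del Moral and Jasra \cite{Chan14} iterate first-order estimates of ratios backwards in time. They obtain upper and lower bounds for blocks of particles, under regularity conditions that are not assumed in \cite{Crisan14}.
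\end{itemize}

In this paper we prove a lower bound of the kind found in \cite{Huggins19,Chan14}, which are the closest earlier works. Our observation is that, when it is stated for all block sizes at once, the bound can be passed directly from each step of the algorithm to the next. The reason is that the reciprocal of the average weight is bounded below by a \emph{monomial} in the underlying measure, with equality at the exact predictive distribution. Hence a block of $k$ draws after weighting is controlled by a block of $mk$ draws before weighting, for a fixed integer $m$. We have not found this argument in the literature. The other two ingredients are standard: the separate treatment of prediction, sampling and weighting (see, e.g., \cite{Rebeschini15}), and the comparison of sampling with and without replacement (see \cite{Diaconis80} and \cite[Section 8.6]{DelMoral04}).

Section \ref{sBackground} fixes the notation, the model and the algorithm. Section \ref{sEnsembles} contains the complete proof, and Section \ref{sDiscussion} compares it with the earlier ones.

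\section{Background} \label{sBackground}

\subsection{Notation and preliminaries}

We largely keep the notation of \cite{Crisan14}. The state space is a Borel set $\mX\subseteq\Real^{d_x}$.
\begin{itemize}
\item Functions. $B(S)$ is the set of bounded measurable functions $f:S\to\Real$, with the supremum norm $\|f\|_\infty$.
\item Measures. $\mP(\mX)$ is the set of probability measures on $\mX$, $(f,\alpha)=\int f\,d\alpha$, and $\alpha^{\otimes k}$ is the $k$-fold product of $\alpha$. We write $\alpha\ge\beta$ if $(F,\alpha)\ge(F,\beta)$ for all bounded measurable $F\ge0$.
\item Random measures. If $\mu$ is a random element of $\mP(\mX)$, then $E[\mu^{\otimes k}]$ is the probability measure $A\mapsto E[\mu^{\otimes k}(A)]$ on $\mX^k$. We call $\frac1N\sum_{i=1}^N\delta_{z^{(i)}}$ an \emph{$N$-sample of $\mu$} if, conditionally on $\mu$, the points $z^{(1)},\ldots,z^{(N)}$ are i.i.d.\ with law $\mu$.
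\end{itemize}

\subsection{State-space model}

The signal is a Markov chain on $\mX$ with initial law $\tau_0$ and transition kernels $\tau_t(dx|x')$. The likelihood of the state $x$, given the observation $y_t$, is denoted by $g_t(x)$. For a Markov kernel $\tau$, a positive function $g\in B(\mX)$ and $\alpha\in\mP(\mX)$, define the probability measures
$$
\tau\alpha=\int\tau(\cdot|x')\,\alpha(dx')
\qquad\text{and}\qquad
(g\star\alpha)(dx)=\frac{g(x)\,\alpha(dx)}{(g,\alpha)}.
$$
The predictive measures $\xi_t$ and the optimal filters $\pi_t$ are then given by
\begin{equation}
\pi_0=\tau_0,\qquad \xi_t=\tau_t\pi_{t-1},\qquad \pi_t=g_t\star\xi_t .
\label{eqFilter}
\end{equation}

\subsection{Standard particle filter}

\begin{algorithm}[Bootstrap filter \cite{Gordon93}] \label{alBF}
Draw $x_0^{(1)},\ldots,x_0^{(N)}$ independently from $\tau_0$. Then, for $t=1,2,\ldots$:
\begin{enumerate}
\item Draw $\bar x_t^{(i)}$ from $\tau_t(\cdot|x_{t-1}^{(i)})$, independently for $i=1,\ldots,N$, and set $\xi_t^N=\frac1N\sum_i\delta_{\bar x_t^{(i)}}$.
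\item Form the weighted measure $\bar\pi_t^N=g_t\star\xi_t^N$.
\item Draw $x_t^{(1)},\ldots,x_t^{(N)}$ independently from $\bar\pi_t^N$.
\end{enumerate}
The output at time $t\ge0$ is $\pi_t^N=\frac1N\sum_i\delta_{x_t^{(i)}}$.
\end{algorithm}

Put $\bar\pi_0^N=\tau_0$. Given $\bar\pi_{t-1}^N$, the points $x_{t-1}^{(i)}$ are i.i.d.\ with that law and are moved independently, so the points $\bar x_t^{(i)}$ are i.i.d.\ with law $\tau_t\bar\pi_{t-1}^N$. Thus
\begin{equation}
\xi_t^N\text{ is an $N$-sample of }\tau_t\bar\pi_{t-1}^N,
\qquad
\pi_t^N\text{ is an $N$-sample of }\bar\pi_t^N .
\label{eqSamples}
\end{equation}

\section{Ensembles of independent particle filters} \label{sEnsembles}

\subsection{Overview}

Let $\pi_t^{1,N},\ldots,\pi_t^{M,N}$ be the outputs of $M$ independent runs of Algorithm \ref{alBF} on the same data. Our goal is to bound the MSE of the ensemble approximation
$$
\pi_t^{M\times N}=\frac1M\sum_{j=1}^M\pi_t^{j,N}.
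$$
We work under the two assumptions of \cite{Crisan14}.

\begin{assumption} \label{asY}
The observations $y_1,\ldots,y_T$ are fixed and $T<\infty$.
\end{assumption}

\begin{assumption} \label{asG}
For $1\le t\le T$, we have $g_t\in B(\mX)$ and $g_t>0$.
\end{assumption}

The likelihoods need not be bounded away from zero. Since $(g_t,\xi_t)>0$, we can fix integers $m_t\ge2$ such that $\|g_t\|_\infty\le m_t\,(g_t,\xi_t)$, and define
\begin{equation}
c_0=\tfrac12,\qquad c_t=m_t^2\,c_{t-1}+\tfrac12\quad(1\le t\le T).
\label{eqConstants}
\end{equation}
These constants do not depend on $N$ or $M$. The whole proof consists in tracking the following property.

\begin{definition}
Let $\eps\ge0$. A random probability measure $\mu$ is an \emph{$\eps$-approximation} of a deterministic $\alpha\in\mP(\mX)$ if
\begin{equation}
E[\mu^{\otimes k}]\ \ge\ (1-\eps k^2)\,\alpha^{\otimes k}\qquad\text{for every integer }k\ge1 .
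\label{eqApprox}
\end{equation}
\end{definition}

The factor $1-\eps k^2$ may be negative, and no step below depends on its sign.

\subsection{Bias and error rates}

We first check the effect of each of the three operations that make up the filter.

\begin{lemma} \label{lmSteps}
Let $\mu$ be an $\eps$-approximation of $\alpha$.
\begin{enumerate}
\item[(a)] For any Markov kernel $\tau$, the measure $\tau\mu$ is an $\eps$-approximation of $\tau\alpha$.
\item[(b)] Any $N$-sample of $\mu$ is an $\left(\eps+\frac1{2N}\right)$-approximation of $\alpha$.
\item[(c)] If $g\in B(\mX)$ satisfies $0<g\le m\,(g,\alpha)$ for an integer $m\ge2$, then $g\star\mu$ is an $m^2\eps$-approximation of $g\star\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $k\ge1$ and a non-negative $F\in B(\mX^k)$.

(a) Test \eqref{eqApprox} against the function $(x_1',\ldots,x_k')\mapsto\int F(x_1,\ldots,x_k)\prod_{j=1}^k\tau(dx_j|x_j')$.

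(b) If $\nu=\frac1N\sum_i\delta_{z^{(i)}}$ is the $N$-sample, then $(F,\nu^{\otimes k})$ is the average of $F(z^{(i_1)},\ldots,z^{(i_k)})$ over all $N^k$ index tuples. Let $\theta\in[0,1]$ be the fraction of tuples with distinct entries; a union bound gives $1-\theta\le\binom k2\frac1N\le\frac{k^2}{2N}$. Each such term has expectation $E[(F,\mu^{\otimes k})]$, and the other terms are non-negative. Hence
$$
E[(F,\nu^{\otimes k})]\ \ge\ \theta\,(1-\eps k^2)\,(F,\alpha^{\otimes k})\ \ge\ \Big(1-\frac{k^2}{2N}-\eps k^2\Big)(F,\alpha^{\otimes k}).
$$

(c) Rescale $g$ so that $(g,\alpha)=1$, and let $u=\frac{m-g}{m-1}\ge0$. For every $\beta\in\mP(\mX)$ we have $(g,\beta)+(m-1)(u,\beta)=m$, so the inequality of arithmetic and geometric means yields
\begin{equation}
(g,\beta)\,(u,\beta)^{m-1}\le1,\qquad\text{with equality for }\beta=\alpha .
\label{eqAMGM}
\end{equation}
Define the non-negative function $H(x_1,\ldots,x_{mk})=F(x_1,\ldots,x_k)\prod_{j\le k}g(x_j)\prod_{j>k}u(x_j)$. Then
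$$
(H,\beta^{\otimes mk})=\big(F,(g\star\beta)^{\otimes k}\big)\,\big[(g,\beta)(u,\beta)^{m-1}\big]^k\ \le\ \big(F,(g\star\beta)^{\otimes k}\big),
$$
again with equality for $\beta=\alpha$. Using \eqref{eqApprox} with $mk$ in place of $k$, we conclude that
\begin{align*}
E\big[\big(F,(g\star\mu)^{\otimes k}\big)\big]\ \ge\ E[(H,\mu^{\otimes mk})]\ &\ge\ (1-\eps m^2k^2)\,(H,\alpha^{\otimes mk})\\
&=\ (1-\eps m^2k^2)\,\big(F,(g\star\alpha)^{\otimes k}\big). \qedhere
\end{align*}
\end{proof}

It remains to apply these operations in the order prescribed by the algorithm.

\begin{theorem} \label{thMain}
If Assumptions \ref{asY} and \ref{asG} hold, then $\pi_t^N$ is a $\frac{c_t}{N}$-approximation of $\pi_t$ for every $N\ge1$ and $0\le t\le T$.
\end{theorem}

\begin{proof}
By \eqref{eqSamples} and Lemma \ref{lmSteps}(b), it suffices to show that $\bar\pi_t^N$ is a $\frac{c_t-1/2}{N}$-approximation of $\pi_t$. This holds for $t=0$ because $\bar\pi_0^N=\pi_0$. If it holds at time $t-1$, then \eqref{eqSamples} and parts (a) and (b) show that $\xi_t^N$ is a $\frac{c_{t-1}}{N}$-approximation of $\xi_t$. By part (c), $\bar\pi_t^N=g_t\star\xi_t^N$ is then an $\frac{m_t^2c_{t-1}}{N}$-approximation of $\pi_t=g_t\star\xi_t$, and $m_t^2c_{t-1}=c_t-\frac12$.
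\end{proof}

Since both $E[(\pi_t^N)^{\otimes k}]$ and $\pi_t^{\otimes k}$ have mass one, the lower bound gives two-sided control of the error $\mE_t^N(f)=(f,\pi_t^N)-(f,\pi_t)$.

\begin{corollary} \label{coBias}
If Assumptions \ref{asY} and \ref{asG} hold, then, for all $f\in B(\mX)$, $N\ge1$ and $0\le t\le T$,
$$
\big|E[\mE_t^N(f)]\big|\le\frac{2c_t\|f\|_\infty}{N}
\qquad\text{and}\qquad
E\big[\mE_t^N(f)^2\big]\le\frac{16c_t\|f\|_\infty^2}{N}.
$$
\end{corollary}

\begin{proof}
By Theorem \ref{thMain},
\begin{equation}
E[(\pi_t^N)^{\otimes k}]=\Big(1-\frac{c_tk^2}{N}\Big)\pi_t^{\otimes k}+R_k,
\label{eqRemainder}
\end{equation}
where $R_k$ is a non-negative measure of mass $c_tk^2/N$. Integrate the function $\prod_{j=1}^k\big(f(x_j)-(f,\pi_t)\big)$ on both sides. Its integral under $\pi_t^{\otimes k}$ is zero, so $|E[\mE_t^N(f)^k]|\le(2\|f\|_\infty)^k\,c_tk^2/N$. Take $k=1$ and $k=2$.
\end{proof}

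\subsection{Error rate for the ensemble approximation}

\begin{corollary} \label{coMSE}
If Assumptions \ref{asY} and \ref{asG} hold, then, for all $f\in B(\mX)$, $M,N\ge1$ and $0\le t\le T$,
$$
E\Big[\big((f,\pi_t^{M\times N})-(f,\pi_t)\big)^2\Big]\ \le\ \frac{16c_t\|f\|_\infty^2}{MN}+\frac{4c_t^2\|f\|_\infty^2}{N^2}.
$$
\end{corollary}

\begin{proof}
The ensemble error is the mean of $M$ independent copies of $\mE_t^N(f)$. Its second moment is therefore $\frac1M E[\mE_t^N(f)^2]+\big(1-\frac1M\big)\big(E[\mE_t^N(f)]\big)^2$, and Corollary \ref{coBias} bounds both terms.
\end{proof}

\begin{remark}
Corollaries \ref{coBias} and \ref{coMSE} give Theorem 1 and Corollaries 1 and 2 of \cite{Crisan14} in full. The constants denoted there by $\hat c_t$ and $c_t^v$ can be taken as $2c_t$ and $4\sqrt{c_t}$, with $c_t$ as in \eqref{eqConstants}. The further hypothesis stated there, that the normalising constant $\prod_{s\le t}(g_s,\xi_s)$ be positive and finite, is implied by Assumption \ref{asG}.
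\end{remark}

\subsection{Expectation of the approximate filter}

The total variation estimate of \cite[Corollary 3]{Crisan14} is the case $k=1$ of the next statement, where $d_{TV}(\alpha,\beta)=\sup_A|\alpha(A)-\beta(A)|$.

\begin{corollary}
If Assumptions \ref{asY} and \ref{asG} hold, then, for all $k,N\ge1$ and $0\le t\le T$,
$$
d_{TV}\big(E[(\pi_t^N)^{\otimes k}],\,\pi_t^{\otimes k}\big)\le\frac{c_tk^2}{N}.
$$
\end{corollary}

\begin{proof}
By \eqref{eqRemainder}, the two measures differ on a set $A$ by $R_k(A)-\frac{c_tk^2}{N}\pi_t^{\otimes k}(A)$, which is a difference of two numbers in $[0,c_tk^2/N]$.
\end{proof}

\section{Discussion} \label{sDiscussion}

We have derived the bias, the variance and the ensemble MSE of the bootstrap filter from one induction, whose only inputs are a union bound and inequality \eqref{eqAMGM}. The proof in \cite{Crisan14} has four components: a quoted $L_p$ convergence theorem for $\pi_t^N$, the unbiasedness of the unnormalised particle measures, an $L_p$ rate for those measures, and a ratio identity followed by the Cauchy--Schwarz inequality. The martingale method of \cite{DelMoral04} delivers the second and third components together. It still has to set up the unnormalised measures and their semigroup, estimate the martingale increments, and treat the ratio twice, once for the $L_2$ error and once for the bias. None of these steps occurs here, and neither do the conditional particle systems of \cite{Huggins19} or the backward recursions of \cite{Chan14}. The saving comes from asking only for a lower bound, so that inconvenient terms can be dropped instead of estimated.

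Inequality \eqref{eqAMGM} was suggested by the rejection-sampling form of the Bayes update (see, e.g., \cite{Kunsch05}). In the setting of Lemma \ref{lmSteps}(c), with $(g,\alpha)=1$, draw $m$ points from $\beta$ and accept each with probability $g/m$. Given that exactly one point is accepted, its law is $g\star\beta$. The probability of that event is a constant multiple of the left-hand side of \eqref{eqAMGM}, so it is largest at $\beta=\alpha$. In this reading, a draw at time $t$ calls for $m_{s+1}\cdots m_t$ draws at time $s$, and
$$
\frac{c_tk^2}{N}=\sum_{s=0}^t\frac{(k\,m_{s+1}\cdots m_t)^2}{2N}
$$
bounds the chance that $k$ draws call for some particle twice. This is reminiscent of the interaction graphs used by Graham and M\'el\'eard \cite{Graham97} for Boltzmann models.

Like the theorem in \cite{Crisan14}, our result concerns multinomial resampling and a finite horizon. The constants $c_t$ grow at least geometrically with $t$, and we make no claim that they are sharp. The argument as given does not yield the optimal $L_p$ rates for $p>2$, which the theorem does not require. Those rates, sharper constants, and time-uniform bounds under further assumptions on the model can be found in \cite{DelMoral04,Huggins19,Chan14,DelMoral26}.

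\end{document}
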